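# Equilibrium Learning from Private Rich Observations: No Communication and Logarithmic Cost in the Number of Players

Claude

*Autonomous unpublished manuscript*

## Abstract

In many multi-agent systems, each agent perceives a simple underlying state through its own high-dimensional sensor and must learn to decode it. Decentralized algorithms avoid the exponentially large joint action space when the state, or a suitable linear representation, is given. For representations that must be learned, published guarantees pay for the joint action space, require factored dynamics, or restrict the deviations available to a player.

We remove these limitations for Markov games with $S$ latent states, horizon $H$, and $m$ players, each with at most $A$ actions and $|\Phi|$ candidate decoders. When the players' views are independent given the latent state, they can learn a Markov $\varepsilon$-coarse correlated equilibrium **without communicating**, using $\widetilde O(H^6S^3A\log(m|\Phi|)/\varepsilon^2)$ episodes at constant confidence. When they share one view, a centralized learner achieves the same rate up to powers of $S$. In both settings, the factor $A\log(m|\Phi|)/\varepsilon^2$ is necessary.

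## 1 Introduction

A game with $m$ players and $A$ actions each has $A^m$ joint actions. An algorithm that estimates the effect of all of them suffers the *curse of multiagency*. In tabular Markov games, the curse can be avoided by running a bandit algorithm for each player at each state and adding an exploration bonus [JLWY21, SMB22, DGZ23]. The same approach works with known linear features [WLBJ23, CZD23].

Both ingredients require a player to recognize the state, and two lines of work leave open what happens when she cannot.

- Ni et al. [NSZ+22] learn representations in Block Markov games, at a cost exponential in $m$. They identify the extension of the tabular method as a difficulty, and avoid it by assuming factored dynamics.
- Wang et al. [WLBJ23] ask for decentralized algorithms that break the curse under function approximation. For general nonlinear classes, their equilibria resist only deviations from a prescribed policy class. With known linear features, their rate is $\varepsilon^{-2}$ with some communication and $\varepsilon^{-4}$ without it.

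This leads to the following question.

> *Can players who must each learn their own representation reach an unrestricted equilibrium, without communicating and at the optimal statistical rate?*

### 1.1 Contributions

**Private views (Theorem 3.1).** We answer the question positively for decodable views that are independent given the latent state. Each player sees only her own views, actions and rewards. The latent game is arbitrary, and no reachability condition is needed.

**Public views (Theorem 3.2).** For Block Markov games, where everyone receives the same view, we reduce the published dependence on $m$ from exponential to logarithmic. The bound is linear in $A$ and has the $\varepsilon^{-2}$ rate.

**Optimality (Theorem 3.3).** At constant confidence, both results are tight up to polynomial factors in $S,H$ and logarithmic factors in $A/\varepsilon$.

**Optimism as part of the action (Section 4).** Each player keeps one optimistic value function per candidate decoder. She selects one of them together with her action, *before* seeing her next view. A no-regret guarantee for this selection gives optimism, and the timing keeps incorrect decoders from inflating her values.

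## 2 Markov Games with Rich Observations

### 2.1 Markov game preliminaries

There are $m$ players, and player $i$ has an action set $\mathcal A_i$ of size at most $A$. The latent state space is $[S]$. An episode starts from $s_1\sim P_0$. At step $h\in[H]$, the players choose a joint action $\mathbf a_h$, and
$$(\mathbf r_h,s_{h+1})\sim M_h(\cdot\mid s_h,\mathbf a_h),\qquad \mathbf r_h\in[0,1]^m .$$
The law $P_0$ and the kernels $M_h$ are arbitrary and unknown. Latent states are never revealed.

### 2.2 Framework: Private and public views

**Definition 2.1 (Decodable views).** Before acting at step $h$, player $i$ receives a view $x_{i,h}$ in a countable set $\mathcal X_i$. Given $s_h$, the tuple of views is independent of the past, and $x_{i,h}$ has an unknown law $\psi_{i,h}(\cdot\mid s_h)$. Player $i$ knows a finite class $\Phi_i$ of maps $\mathcal X_i\to[S]$. For each $h$, some $\phi^\star_{i,h}\in\Phi_i$ equals $s$ on the support of $\psi_{i,h}(\cdot\mid s)$, for every $s$. The views are

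- *private* if they are mutually independent given $s_h$;
- *public* if they coincide and all players have the same class.

We write $|\Phi|=\max_i|\Phi_i|$. The public model is the Block Markov game of [NSZ+22], with unknown rewards driven by the latent state. For $m=1$, both models are Block MDPs [DKJ+19].

A *Markov correlated policy* $\pi$ draws a fresh shared index $\omega_h$ at each step. Each player then independently draws an action from a distribution determined by $(h,\omega_h,x_{i,h})$. Let $J_i(\pi)$ be the expected total reward of player $i$.

**Definition 2.2 (Markov CCE).** Let
$$\mathrm{Gap}_i(\pi)=\sup_{\pi_i'}J_i(\pi_i',\pi_{-i})-J_i(\pi).$$
The deviation $\pi'_i$ may depend arbitrarily on the full history of earlier steps and on player $i$'s current view. It does not see the current shared index. We call $\pi$ a *Markov $\varepsilon$-coarse correlated equilibrium* ($\varepsilon$-CCE) if $\max_i\mathrm{Gap}_i(\pi)\le\varepsilon$.

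**Learning protocols.** In a *communication-free* algorithm, the players share a random string and the problem parameters. Each observes only her own views, actions and rewards, and outputs her own part of the policy. A *centralized* algorithm observes the data of all players.

The notation $\widetilde O$ hides polylogarithmic factors in $S,H,A,1/\varepsilon,1/\delta$. It hides no dependence on $m$ or $|\Phi|$.

## 3 Sample Complexity: Upper and Lower Bounds

### 3.1 Upper bounds

Fix $\varepsilon,\delta\in(0,1)$.

**Theorem 3.1 (Private views).** *With private views, a communication-free algorithm outputs a Markov $\varepsilon$-CCE with probability at least $1-\delta$ after*
$$\widetilde O\left(\frac{H^6S^3A\log(2m|\Phi|)}{\varepsilon^2\delta^2}\right)$$
*episodes. The factor $\delta^{-2}$ can be removed if each player broadcasts $\widetilde O(HS)$ bits once, at the end.*

The tabular rate of [CZD23] for Markov CCE is $\widetilde O(H^6S^2A/\varepsilon^2)$. At constant confidence, hiding the state and forbidding communication therefore cost a factor of order $S\log|\Phi|$ over that rate.

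**Theorem 3.2 (Public views).** *With public views, a centralized algorithm outputs a Markov $\varepsilon$-CCE with probability at least $1-\delta$ after*
$$\widetilde O\left(\frac{H^6S^5(A+S^4)\log(2m|\Phi|)}{\varepsilon^2}\right)$$
*episodes.*

For large $m$, these algorithms use fewer episodes than there are players. They cannot test deviations one player at a time, so all players must explore in the same episodes.

### 3.2 Lower bound

**Theorem 3.3 (Optimality).** *Let $A\ge16$, $|\Phi|\ge A^4$, $m\ge1$ and $\varepsilon\le1/24$. Suppose an algorithm uses $n$ episodes and outputs an $\varepsilon$-CCE with probability at least $1/2$ in every game with these size bounds, $H=1$ and $S\le2$. Then*
$$n=\Omega\big(A\log(m|\Phi|)/\varepsilon^2\big).$$
*This holds for communication-free algorithms with private views, and for centralized algorithms with public views.*

**Intuition for the lower bound.** The advantage of a good action can change sign with the latent state. It is then invisible until the decoder is found, so the learner pays $\log|\Phi|/\varepsilon^2$ for each action. The $\log m$ term arises because all $m$ players must succeed at once.

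## 4 Algorithms

We first give a meta-algorithm that reduces both upper bounds to a one-step guarantee. We then establish that guarantee for each kind of view.

### 4.1 Setup and the Claim meta-algorithm

In this section and its proofs, rewards are divided by $H$ and the target accuracy is $\bar\varepsilon=\varepsilon/H$. Values at step $h$ are then at most $b_h=(H-h+1)/H$.

Let $K=S$ for private views and $K=S^2$ for public views. For a parameter $\zeta\in(0,1/2]$, set
$$\Gamma=c\,HS\log\frac{2HS}{\bar\varepsilon\zeta},\qquad J=\lceil\Gamma/\zeta\rceil,\qquad L=c'\log\frac{2mASH|\Phi|}{\bar\varepsilon\zeta\delta},$$
$$\gamma=\frac{\bar\varepsilon}{700HA},\qquad \tau=\frac{\bar\varepsilon\zeta}{1400K\Gamma},\qquad n=\Big\lceil\frac{L}{\gamma\tau}\Big\rceil .$$
The absolute constant $c$ is large enough that $\Gamma\ge HS\log(1+(J+1)/\tau)$. The constant $c'$ is then taken large enough for the union bounds in Appendix D. We drop the indices $i,h$ when they are fixed.

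**Regions.** A *cell* of player $i$ is a set $\phi^{-1}(s)$ with $\phi\in\Phi_i$ and $s\in[S]$. Write $G_s^\star=(\phi^\star)^{-1}(s)$. We also use a *base partition* $\mathcal C$ of $\mathcal X_i$. For private views it is the trivial partition $\{\mathcal X_i\}$. For public views it consists of the cells of one common decoder $\xi$. A *region* is a set $C\cap G\cap G'$, where $C\in\mathcal C$ and $G,G'$ are cells.

**Runs.** Suppose each player has a set $\mathcal V_{h+1}$ of at most $|\Phi|$ functions $\mathcal X_i\to[0,b_{h+1}]$. A *run* at step $h$ consists of $n$ episodes that reach step $h$ by a fixed roll-in policy.

In episode $k$, a player sees her view $x_k$ and privately draws a pair $(a_k,U_k)\in\mathcal A_i\times\mathcal V_{h+1}$ from a rule $p_k(\cdot\mid x_k)$. The rule is fixed before the episode. For public views, it must be constant on each member of $\mathcal C$. She plays $a_k$, observes her reward $r_k$ and next view $x_k'$, and records
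$$y_k=r_k+U_k(x'_k)\in[0,1].$$
We call $U_k$ her *claim*. Actions after step $h$ are arbitrary.

For a region $D$, let $\hat\rho(D)=\frac1n\sum_k\mathbf 1_D(x_k)$ and $\hat Y(D)=\frac1n\sum_k\mathbf 1_D(x_k)y_k$. Define
$$\mathrm{UCB}(D)=\min\Big\{b_h,\ \frac{\hat Y(D)+82\tau}{\hat\rho(D)}+82\gamma A\Big\},$$
with $\mathrm{UCB}(D)=b_h$ when $\hat\rho(D)=0$.

> **Algorithm 1 (Claim).** Let $\pi^0$ play uniformly at random. For $j=1,\dots,J$:
>
> 1. Take as roll-in a policy drawn uniformly from $\pi^0,\dots,\pi^{j-1}$ in each episode, using the shared string. Set $\mathcal V_{i,H+1}=\{0\}$ for all $i$.
> 2. For $h=H,\dots,1$:
>    - Obtain a run at step $h$ from the routine of Section 4.2 or 4.3.
>    - Let $\pi_h^j$ draw a shared index $k$ uniformly from $[n]$, and let each player act according to her rule $p_k$.
>    - Each player sets $\mathcal V_{i,h}=\{V_\phi:\phi\in\Phi_i\}$. On $C\cap\phi^{-1}(s)$, the function $V_\phi$ takes the value
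>    $$\min_{\text{cells }G}\ \mathrm{UCB}\big(C\cap\phi^{-1}(s)\cap G\big).$$

**The one-step guarantee.** Let $\rho$ be the law of the player's view under the roll-in. Write
$$\rho[f;D]=\mathbb E_{x\sim\rho}[\mathbf 1_D(x)f(x)],\qquad e(D)=\gamma A\rho(D)+\tau,\qquad \hat e(D)=\gamma A\hat\rho(D)+\tau .$$
Let $Q_k(x,a,U)$ be the mean of $r+U(x')$ when the latent state is $\phi^\star(x)$, she sees $x$ and plays $a$, and the others use their episode-$k$ rules. Let $v_k(x)$ be its average over $(a,U)\sim p_k(\cdot\mid x)$. Write $Q$ and $v$ for the averages of $Q_k$ and $v_k$ over $k$. Then
$$Q(\cdot,a,U)\ \text{is constant on each set }C\cap G_s^\star. \tag{1}$$
For public views, this holds because the other players' rules are constant on $C$. For private views, their actions are independent of her view given $s$. Each of their rules thus acts as a randomized latent policy, as in the single-agent analysis of [AFJKM24].

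**Definition 4.1 (Accurate run).** A run is *accurate* if, for every player, region $D$, action $a$ and $U\in\mathcal V_{h+1}$,
$$|\hat\rho(D)-\rho(D)|\le\gamma\rho(D)+\tau,\qquad |\hat Y(D)-\rho[v;D]|\le\gamma\rho(D)+\tau, \tag{2}$$
$$\rho[Q(\cdot,a,U)-v;D]\le39\,e(D). \tag{3}$$

Using the sets built in iteration $j$, define the certificate
$$\mathrm{Cert}_i(\pi^j)=\max_{V\in\mathcal V_{i,1}}\mathbb E\,V(x_{i,1})-J_i(\pi^j).$$

**Theorem 4.2 (Guarantee for Claim).** *Suppose every run used by Algorithm 1 is accurate. Then $\mathrm{Gap}_i(\pi^j)\le\mathrm{Cert}_i(\pi^j)$ for all $i,j$. Moreover, at least $(1-\zeta)J$ indices $j$ satisfy $\max_i\mathrm{Cert}_i(\pi^j)\le\bar\varepsilon/2$.*

**Technical overview.** The true decoder enters the definition of $V_\phi$ in two places. When $\phi=\phi^\star$, the best-response payoff is the same on every region in the minimum, so the minimum is still optimistic. When $\phi$ is arbitrary, the choice $G=G_s^\star$ shows that $V_\phi$ is not too large on average in state $s$.

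The pointwise maximum of the functions $V_\phi$ need not have the second property. However, a claim is selected before the next view is drawn. In the next latent state $s'$, it therefore earns at most $\max_U\mathbb E[U(x')\mid s']$, which the second property controls.

### 4.2 Private views via specialists

A *specialist* is a triple $(D,a,U)$. It is *awake* at $x$ if $x\in D$. Each player maintains a weight for each of her specialists, initially $1$, and proceeds as follows in episode $k$.

1. Draw a specialist awake at $x_k$ with probability proportional to its weight. Use its action and its claim. Let $\sigma_k(\cdot\mid x)$ denote the resulting action distribution at view $x$.
2. For $\beta>0$, define the loss estimate
$$\hat\ell_k^{\beta}(a,U)=\frac{(1-r_k-U(x_k'))\,\mathbf 1\{a_k=a\}}{\sigma_k(a\mid x_k)+\beta}.$$
3. Multiply each awake weight by $\exp(-\gamma\hat\ell_k^{3\gamma}(a,U))$. Rescale the awake weights so that their sum is unchanged.

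For private views, the specialists are all triples consisting of a region, an action and an element of $\mathcal V_{h+1}$. The routine performs one run and uses only the player's own data.

**Lemma 4.3.** *With private views, all runs are accurate with probability at least $1-\delta/2$.*

### 4.3 Public views via audited decoders

With a public view, a deviator can predict how every opponent's decoder will label it. If the players used different decoders, her payoff could depend on $m-1$ different labels. We therefore use one common decoder $\xi$, and replace it whenever it merges states that some player needs to distinguish.

Let $T$ be the least positive integer with $3^T>(1+4T/\tau^2)^S$, so that $T=O(S\log(2S/\tau))$. Set $\nu=\tau/(16\sqrt T)$ and $N=\lceil8L/\nu^2\rceil$. Write
$$\hat\Lambda^\beta(D,a,U)=\frac1n\sum_k\mathbf 1_D(x_k)\hat\ell_k^\beta(a,U).$$
The routine keeps a list of labeled datasets, initially empty. It makes at most $T$ attempts, each with four steps.

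1. **Fit.** Choose $\xi\in\Phi$ with the following property. For each stored dataset and each cell $C$ of $\xi$, there is $\theta\in[-1,1]$ such that
$$\Big|\frac1N\sum_{(x,z)}\mathbf 1_D(x)(z-\theta)\Big|\le\nu\quad\text{for all regions }D\subseteq C .$$
2. **Play.** Perform a run with the update of Section 4.2, using fresh weights and only the specialists $(C,a,U)$ with $C$ a cell of $\xi$.
3. **Audit.** Return this run if, for every player, region $D$, action $a$ and $U\in\mathcal V_{h+1}$,
$$\hat\rho(D)-\hat Y(D)-\hat\Lambda^\gamma(D,a,U)\le18\,\hat e(D). \tag{4}$$
4. **Probe.** Otherwise, pick one violation $(i,D,a,U)$, with $D\subseteq C\in\mathcal C$. Store a dataset of $N$ pairs $(x,z)$, each generated as follows. Roll in to a view $x$ and draw $k$ uniformly from $[n]$. Let all players use their episode-$k$ rules *for the cell $C$*, whatever $x$ is, and flip a fair coin.
   - On heads, set $z=1-y$, where $y$ is player $i$'s reward plus the value of her claim.
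   - On tails, let player $i$ play $a$ instead, and set $z=-\frac{\sigma_k(a\mid C)}{\sigma_k(a\mid C)+2\gamma}(1-r-U(x'))$.

If no decoder fits or all attempts fail, the algorithm stops with an arbitrary output.

**Lemma 4.4.** *With public views, with probability at least $1-\delta/2$, every call to the routine returns an accurate run.*

A probe ignores the current view when choosing actions, so its mean label is a function of the latent state. The probes of all players therefore lie in one space $\mathbb R^S$. This is why the number of attempts does not depend on $m$.

## 5 Discussion

For decodable private or public views, the cost of learning a Markov CCE grows only logarithmically with the number of players and of candidate decoders. Several questions remain open.

**Information structure.** Our theorems cover conditionally independent views and identical views. Does logarithmic dependence on $m$ hold under arbitrary correlation? Can the public-view algorithm be made communication-free?

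**Statistical and computational efficiency.** We have not optimized the powers of $S$ and $H$, and we do not know whether polynomial dependence on $1/\delta$ is needed without communication. Our algorithms never enumerate joint actions, but they do enumerate decoders. An oracle-efficient version would be valuable.

## A Additional Discussion of Related Work

**Markov games with large observation spaces.** The closest result is that of [NSZ+22]. Their model-free bound for Block Markov games is $\widetilde O(H^6d^4|\mathcal A|^3m\log|\Phi|/\varepsilon^2)$, where $|\mathcal A|=\prod_i|\mathcal A_i|$ and $d=S|\mathcal A|$. Unlike ours, their method is oracle-efficient and also covers Nash and correlated equilibria.

Independent linear function approximation [WLBJ23, CZD23], its refinement [DCD24], and recent work on robust games [GS26] use known features. Weakly revealing partially observable games [LSJ22] do not require decodability, but their guarantees scale with the joint action space.

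**Techniques.** We use the following earlier ideas.

- Backward induction with no-regret learning on a replayed mixture of policies follows [WLBJ23, CZD23].
- The update in Section 4.2 combines specialists [FSSW97], bandits with expert advice [ACFS02] and implicit exploration [Neu15]. Specialists are used for regret on overlapping groups in [BL20].
- Comparing two candidates on their joint partition appears in [XJ21].
- [AFJKM24] represent a policy that uses an incorrect decoder as a randomized latent policy. They also restart a latent-state learner on successive provisional decoders. We use these ideas in (1) and in Section 4.3, respectively.
- Fitting a representation to a growing list of tests, with a determinant bound on the length of the list, appears in [MCK+24].

## B Technical Tools

Probabilities concerning a run are conditional on everything before that run. We write $\mathbb E_{k-1}$ for expectation given all players' data before episode $k$. Recall that $L/(\gamma n)\le\tau$.

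**Lemma B.1.** *If $X_k$ is adapted and $\mathbb E_{k-1}e^{X_k}\le e^{\alpha_k}$ for predictable $\alpha_k$, then $\sum_kX_k\le\sum_k\alpha_k+L$ with probability at least $1-e^{-L}$. In particular, if $Z_k\in[0,1]$ has conditional mean $\mu_k$, then with probability at least $1-2e^{-L}$,*
$$\Big|\frac1n\sum_k(Z_k-\mu_k)\Big|\le\frac\gamma n\sum_k\mu_k+\tau .$$

**Proof.** Apply Markov's inequality to the supermartingale $\exp\sum_k(X_k-\alpha_k)$. For the second claim, $e^u\le1+u+u^2$ on $[-1,1]$ gives $\mathbb E_{k-1}e^{\pm\gamma Z_k}\le\exp(\pm\gamma\mu_k+\gamma^2\mu_k)$. ∎

Define the damped loss
$$\Lambda(D,a,U)=\frac1n\sum_k\rho\Big[\frac{\sigma_k(a\mid\cdot)}{\sigma_k(a\mid\cdot)+2\gamma}\big(1-Q_k(\cdot,a,U)\big);D\Big].$$

**Lemma B.2.** *Fix $(D,a,U)$. Each of the following holds with probability at least $1-e^{-L}$:*
$$\text{(a) }\hat\Lambda^{3\gamma}\le\Lambda+\tau,\qquad\text{(b) }\hat\Lambda^{\gamma}\ge\Lambda-\tau,\qquad\text{(c) }\hat\Lambda^{\gamma}\le\rho[1-Q(\cdot,a,U);D]+\tau .$$

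**Proof.** For $u\in[0,1)$ we have $e^u\le1+\frac u{1-u}$ and $e^{-u}\le1-\frac u{1+u}$. Hence, for $\ell\in[0,1]$ and $\sigma>0$,
$$e^{\frac{\gamma\ell}{\sigma+3\gamma}}\le1+\frac{\gamma\ell}{\sigma+2\gamma},\qquad e^{-\frac{\gamma\ell}{\sigma+\gamma}}\le1-\frac{\gamma\ell}{\sigma+2\gamma},\qquad e^{\frac{\gamma\ell}{\sigma+\gamma}}\le1+\frac{\gamma\ell}{\sigma}.$$
Given $x_k=x$, action $a$ is played with probability $\sigma=\sigma_k(a\mid x)$. In that case $\ell=1-r_k-U(x_k')$ has mean $1-Q_k(x,a,U)$. Otherwise the estimate is zero.

Average the three inequalities and use $1+u\le e^u$. The claims follow from Lemma B.1, with $X_k$ equal to $\mathbf 1_D(x_k)$ times $\gamma\hat\ell_k^{3\gamma}$, $-\gamma\hat\ell_k^\gamma$ and $\gamma\hat\ell_k^\gamma$, respectively. ∎

**Lemma B.3.** *Let $u_t\in\mathbb R^S$ and $f_t\in[-1,1]^S$ for $t\le T'$. Suppose that $\|u_t\|_2\le1$, $\langle u_t,f_t\rangle\ge\tau$ and $\sum_{l<t}\langle u_t,f_l\rangle^2\le\tau^2/4$ for all $t$. Then $3^{T'}\le(1+4T'/\tau^2)^S$.*

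**Proof.** Let $\Sigma_t=\frac{\tau^2}4I+\sum_{l<t}f_lf_l^\top$. Then $u_t^\top\Sigma_tu_t\le\tau^2/2$, so Cauchy–Schwarz gives $f_t^\top\Sigma_t^{-1}f_t\ge2$. Thus $\det\Sigma_{t+1}\ge3\det\Sigma_t$. By the AM–GM inequality for eigenvalues, $\det\Sigma_{T'+1}\le(\tau^2/4+T')^S$. ∎

## C Proofs for Section 4.1: The Meta-Algorithm

Since $\gamma A\le1/2$, the first inequality in (2) implies
$$e(D)\le2\hat e(D),\qquad\hat e(D)\le2e(D). \tag{5}$$
Both error terms in (2) are also at most $e(D)$.

**Lemma C.1.** *In an accurate run, the following hold for every player.*

1. *$V_{\phi^\star}(x)\ge Q(x,a,U)$ for all $x$, $a$ and $U\in\mathcal V_{h+1}$.*
2. *$\rho[V-v;G^\star_s]\le166\,(\gamma A\rho(G_s^\star)+K\tau)$ for all $V\in\mathcal V_h$ and $s\in[S]$.*

**Proof.** For the first claim, let $x\in C\cap G_s^\star$ and $q=Q(x,a,U)\le b_h$. Fix a cell $G$ and let $D=C\cap G^\star_s\cap G$. By (1), $Q(\cdot,a,U)=q$ on $D$. By (2), (3) and (5),
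$$q\hat\rho(D)\le q\rho(D)+e(D)\le\rho[v;D]+40e(D)\le\hat Y(D)+41e(D)\le\hat Y(D)+82\hat e(D).$$
Hence $q\le\mathrm{UCB}(D)$, which also holds when $\hat\rho(D)=0$. Take the minimum over $G$.

For the second claim, every region $D$ satisfies
$$\begin{aligned}\mathrm{UCB}(D)\rho(D)&\le\mathrm{UCB}(D)\hat\rho(D)+e(D)\\&\le\hat Y(D)+82\hat e(D)+e(D)\le\rho[v;D]+166e(D).\end{aligned}$$
Let $V=V_\phi$. The regions $D=C\cap\phi^{-1}(s')\cap G_s^\star$, for $C\in\mathcal C$ and $s'\in[S]$, partition $G^\star_s$ into at most $K$ parts. On each of them, $V\le\mathrm{UCB}(D)$. Sum over these parts. ∎

**Proof of Theorem 4.2.** For the first two steps, fix a player $i$ and an iteration $j$, and write $\pi=\pi^j$.

*Step 1: The certificate bounds the gap.* The shared index is fresh at each step, and the player's view determines the latent state. Against $\pi_{-i}$, she therefore faces an MDP whose state is her current view. Its optimal values satisfy $W_{H+1}=0$ and
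$$W_h(x)=\max_aQ(x,a,W_{h+1}),$$
where $Q$ belongs to the run at step $h$.

If some $U\in\mathcal V_{h+1}$ dominates $W_{h+1}$, then Lemma C.1(1) shows that $V_{\phi^\star_h}\in\mathcal V_h$ dominates $W_h$. By backward induction, $\mathrm{Gap}_i(\pi)\le\mathrm{Cert}_i(\pi)$.

*Step 2: Coverage bounds the certificate.* Let $d_h^j$ be the law of $s_h$ under $\pi^j$. Its law under the roll-in is $\rho_h^j=\frac1j\sum_{l=0}^{j-1}d_h^l$. Define
$$B_h(s)=\max_{V\in\mathcal V_h}\mathbb E_{x\sim\psi_{i,h}(\cdot\mid s)}V(x),\qquad B_{H+1}=0 .$$
Given $s_{h+1}$, the next view is independent of the claim made at step $h$. The actions under a uniformly chosen episode index have the law prescribed by $\pi_h$. Therefore
$$\mathbb E_{x\sim\psi_{i,h}(\cdot\mid s)}v(x)\le\mathbb E^\pi[r_{i,h}+B_{h+1}(s_{h+1})\mid s_h=s].$$
Conditioned on $G_s^\star$, the law $\rho$ equals $\psi_{i,h}(\cdot\mid s)$. Lemma C.1(2) and the trivial bound $V-v\le1$ now give
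$$B_h(s)\le\mathbb E^\pi[r_{i,h}+B_{h+1}(s_{h+1})\mid s_h=s]+166\gamma A+\min\Big\{1,\frac{166K\tau}{\rho^j_h(s)}\Big\}.$$
The minimum is read as $1$ when $\rho_h^j(s)=0$.

We have $\min\{1,b/p\}\le(b+\tau)/(p+\tau)$ for $b>0$ and $p\ge0$. Also, $\mathrm{Cert}_i(\pi)\le\mathbb EB_1(s_1)-J_i(\pi)$. Unrolling the recursion gives
$$\mathrm{Cert}_i(\pi^j)\le166H\gamma A+167K\tau\,\mathrm{Cov}_j,\qquad\mathrm{Cov}_j=\sum_{h,s}\frac{d^j_h(s)}{\rho^j_h(s)+\tau}. \tag{6}$$
The quantity $\mathrm{Cov}_j$ is the same for all players.

*Step 3: Most iterations are covered.* Let
$$Z_j(h,s)=\tau+\sum_{l=0}^{j-1}d_h^l(s),\qquad g_j=\sum_{h,s}\log\Big(1+\frac{d_h^j(s)}{Z_j(h,s)}\Big).$$
Telescoping gives $\sum_{j=1}^Jg_j\le HS\log(1+(J+1)/\tau)\le\Gamma$. So at least $(1-\zeta)J$ indices satisfy $g_j\le\Gamma/(\zeta J)\le1$.

Fix such an index. We have $\rho_h^j(s)+\tau\ge Z_j(h,s)/J$. We also have $u\le2\log(1+u)$ whenever $0\le\log(1+u)\le1$. Hence $\mathrm{Cov}_j\le2Jg_j\le2\Gamma/\zeta$. By the choice of $\gamma$ and $\tau$, each of the two terms in (6) is at most $\bar\varepsilon/4$. ∎

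## D Proofs for Sections 4.2 and 4.3: Accurate Runs

We apply Lemmas B.1 and B.2 to every player, run, region, action and claim. For every probe dataset, we also apply Hoeffding's inequality to every intersection of three cells. The total number of events is polynomial in $mASH|\Phi|/(\bar\varepsilon\zeta)$, and each fails with probability at most $2e^{-L}$.

For $c'$ large enough, all these events hold with probability at least $1-\delta/2$, and each player has at most $e^L$ specialists. We work on this event. In particular, Lemma B.1 gives (2), and hence (5), for every run.

**Lemma D.1.** *For every specialist $(D,a,U)$ used in a run,*
$$\rho[1-v;D]-\Lambda(D,a,U)\le5e(D).$$

**Proof.** Let $\mathbb E_p$ denote the average over $(a',U')\sim p_k(\cdot\mid x_k)$, with the data of episode $k$ held fixed. Put $Z_k=\mathbb E_p\,\hat\ell_k^{4\gamma}(a',U')$. Only pairs with $a'=a_k$ contribute, and their total probability is $\sigma_k(a_k\mid x_k)$. Thus $Z_k\in[0,1]$.

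The rescaling step multiplies each awake weight by $e^{R_k}$, where
$$R_k=-\log\mathbb E_p\,e^{-\gamma\hat\ell_k^{3\gamma}}\ge\mathbb E_p\big[1-e^{-\gamma\hat\ell_k^{3\gamma}}\big]\ge\mathbb E_p\frac{\gamma\hat\ell_k^{3\gamma}}{1+\gamma\hat\ell_k^{3\gamma}}\ge\gamma Z_k .$$
The total weight never changes, so the final weight of $(D,a,U)$ is at most $e^L$. Taking logarithms and applying Lemma B.2(a),
$$\frac1n\sum_k\mathbf 1_D(x_k)Z_k\le\hat\Lambda^{3\gamma}(D,a,U)+\tau\le\Lambda(D,a,U)+2\tau .$$
In the other direction,
$$\mathbb E_{k-1}[Z_k\mid x_k=x]\ge1-v_k(x)-\sum_{a'}\frac{4\gamma\,\sigma_k(a'\mid x)}{\sigma_k(a'\mid x)+4\gamma}\ge1-v_k(x)-4\gamma A .$$
Lemma B.1 therefore gives
$$\frac1n\sum_k\mathbf 1_D(x_k)Z_k\ge\rho[1-v;D]-5\gamma A\rho(D)-\tau.$$
Combining the two bounds proves the lemma. ∎

**Proof of Lemma 4.3.** Every triple in Definition 4.1 is a specialist. Since $\Lambda(D,a,U)\le\rho[1-Q(\cdot,a,U);D]$, Lemma D.1 implies (3). ∎

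**Proof of Lemma 4.4.** Fix one call to the routine. The law $\rho$ is the same in all its attempts. We identify a vector $f\in\mathbb R^S$ with the function $f\circ\phi^\star$.

*Step 1: A run that passes the audit is accurate.* By (2), Lemma B.2(c), (4) and (5),
$$\rho[Q(\cdot,a,U)-v;D]\le\hat\rho(D)-\hat Y(D)-\hat\Lambda^\gamma(D,a,U)+3e(D)\le39e(D).$$

*Step 2: A failed audit exposes variation within a cell.* Suppose attempt $t$ fails, with chosen violation $(i,D,a,U)$ and $D\subseteq C$. Define $f_t\in[-1,1]^S$ by letting $f_t(s)/2$ be the mean label of the resulting probe in latent state $s$. The probe ignores the view, so $\mathbb E[z\mid x]=f_t(\phi^\star(x))/2$.

On $C$, the rules used by the probe are the rules used in the run. Hence
$$\rho[f_t;D']=\rho[1-v;D']-\Lambda(D',a,U)\qquad\text{for every }D'\subseteq C .$$
By (2), Lemma B.2(b), the failure of (4), and (5),
$$\rho[f_t;D]>18\hat e(D)-3e(D)\ge6e(D).$$
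In particular, $\rho(C)>0$. Let $\alpha=\rho(D)/\rho(C)\le1$. Since $(C,a,U)$ is a specialist, Lemma D.1 gives
$$\alpha\rho[f_t;C]\le5\alpha e(C)\le5e(D).$$
Define $u_t\in\mathbb R^S$ by $\langle u_t,f\rangle=\rho[f;D]-\alpha\rho[f;C]$. Then $\langle u_t,f_t\rangle>e(D)\ge\tau$. Moreover, $\|u_t\|_2\le\|u_t\|_1\le\mathbb E_\rho|\mathbf 1_D-\alpha\mathbf 1_C|\le1$.

*Step 3: Earlier probes show little variation.* Fix the dataset from attempt $l<t$ and an intersection $D'$ of three cells. By Hoeffding's inequality, the empirical means of $\mathbf 1_{D'}(x)z$ and $\mathbf 1_{D'}(x)$ are within $\nu/2$ of their expectations. So for every $\theta\in[-1,1]$, the empirical mean in the Fit step is within $\nu$ of $\rho[f_l/2-\theta;D']$.

It follows that $\phi^\star$ is always feasible, with $\theta=f_l(s)/2$ on the cell $G^\star_s$. For the decoder actually chosen, it follows that some $\theta$ satisfies
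$$|\rho[f_l-2\theta;D']|\le4\nu\qquad\text{for both }D'=D\text{ and }D'=C.$$
Here $C$ is itself a region because $\xi\in\Phi$. Since $u_t$ is orthogonal to constant vectors, $|\langle u_t,f_l\rangle|\le8\nu$. Thus
$$\sum_{l<t}\langle u_t,f_l\rangle^2\le64T\nu^2=\tau^2/4.$$

If all $T$ attempts failed, Lemma B.3 would contradict the definition of $T$. ∎

## E Proofs for Section 3: Main Results

### E.1 Upper bounds (Theorems 3.1 and 3.2)

**Selection without communication.** Set $\zeta=\delta/2$. Output $\pi^j$ for an index $j$ drawn uniformly from $[J]$ using fresh bits of the shared string. By Lemma 4.3 and Theorem 4.2, its normalized gap is at most $\bar\varepsilon$ with probability at least $1-\delta$. Every step uses only a player's own data and the shared string. With $K=S$, the number of episodes is
$$JHn=O\Big(\frac{\Gamma^2H^2KAL}{\bar\varepsilon^2\zeta^2}\Big)=\widetilde O\Big(\frac{H^6S^3A\log(2m|\Phi|)}{\varepsilon^2\zeta^2}\Big).$$

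**Selection with one broadcast.** Set $\zeta=1/2$. Execute each $\pi^j$ for $O(L/\bar\varepsilon^2)$ further episodes. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$, every player estimates all her certificates to within $\bar\varepsilon/4$.

Each player broadcasts $J$ bits, indicating which of her estimates are at most $3\bar\varepsilon/4$. The players select the first index that everyone accepts. By Theorem 4.2, such an index exists and has normalized gap at most $\bar\varepsilon$. This proves Theorem 3.1.

**Public views.** Use the second selection rule, with $K=S^2$ and Lemma 4.4 in place of Lemma 4.3. The number of episodes is
$$O\big(JHT(n+N)\big)=\widetilde O\Big(H^2S^2\cdot\frac{(H^2S^3A+H^2S^7)L}{\bar\varepsilon^2}\Big).$$
Substituting $\bar\varepsilon=\varepsilon/H$ proves Theorem 3.2. ∎

### E.2 Lower bound (Theorem 3.3)

Let $\eta=3\varepsilon\le1/8$. We prove the $\log|\Phi|$ bound for all $m$, and the $\log m$ bound for $m\ge|\Phi|$. Together they imply the theorem.

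**Dependence on the decoder class.** Only player 1 receives rewards, and the other players have no influence on them. In both protocols, her output therefore depends only on her own data and on independent randomness.

Her view is uniform on $\{\pm1\}^d$, for $d$ large enough. The class $\Phi$ consists of $|\Phi|$ distinct nonconstant parity functions. The latent state is $\chi(x)$ for an unknown $\chi\in\Phi$. Her actions are pairs $(b,z)\in[B]\times\{\pm1\}$, where $B=\lfloor A/2\rfloor\ge8$. In the instance $(b^\star,\chi)$, her reward is Bernoulli with mean
$$\tfrac12+\eta z\chi(x)\mathbf 1\{b=b^\star\}.$$
Let $E_b$ be the event that the output policy uses first coordinate $b$ with probability above $1/2$. Outside $E_{b^\star}$, her gap is at least $\eta/2>\varepsilon$.

Let $N_0=\lfloor\log|\Phi|/(8\eta^2)\rfloor$, and suppose that $n\le BN_0/8$. Let $n_b$ count the episodes in which she uses first coordinate $b$. Let $\mathbb P_0$ be the law under which all her rewards are fair coins. The events $E_b$ are disjoint, and $\sum_b\mathbb P_0(n_b>N_0)\le B/8$. So some $b$ satisfies
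$$\mathbb P_0\big(E_b^c\cap\{n_b\le N_0\}\big)\ge3/4 . \tag{7}$$

Modify each instance $(b,\chi)$ so that only the first $N_0$ uses of $b$ are biased. This does not change the probability of the event in (7). Let $\lambda_k^\chi$ be the likelihood ratio of the modified instance to $\mathbb P_0$ after $k$ episodes, and let $\bar\lambda_k$ be its average over $\chi$.

A biased episode multiplies $\lambda^\chi$ by $1+2\eta(2r_k-1)z_k\chi(x_k)$. Under $\mathbb P_0$, this factor has conditional second moment $1+4\eta^2$. Hence
$$\mathbb E_0(\lambda_k^\chi)^2\le(1+4\eta^2)^{N_0}\le|\Phi|^{1/2}.$$
The process $\bar\lambda_k$ is a martingale, the view $x_k$ is fresh, and parities are orthonormal. Therefore
$$\mathbb E_0(\bar\lambda_n-1)^2\le4\eta^2\sum_{k=1}^n\mathbb E_0\Big(\frac1{|\Phi|}\sum_\chi\lambda^\chi_{k-1}\chi(x_k)\Big)^2\le\frac{4\eta^2n}{|\Phi|^{1/2}}\le\frac{\log|\Phi|}{32|\Phi|^{1/4}}\le\frac1{16}.$$
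The mixture of the modified instances is thus within total variation distance $1/8$ of $\mathbb P_0$. By (7), the algorithm fails with probability at least $5/8$ on some instance $(b,\chi)$. So a successful algorithm needs $n>BN_0/8=\Omega(A\log|\Phi|/\varepsilon^2)$.

**Dependence on the number of players.** Let $S=1$, with trivial views. Give each player an independent Bernoulli bandit, drawn from the following prior. Action $1$ has mean $\frac12+\eta$ and the others have mean $\frac12$. With probability $1/2$, one uniformly chosen action $a\ne1$ is raised to mean $\frac12+2\eta$. An $\varepsilon$-CCE puts mass at least $2/3$ on each player's best action, so it identifies all the best actions.

Consider one bandit. Let $\mathbb P_0$ be the law when no action is raised, and $\mathbb P_a$ the law when $a$ is raised. If $n_a$ counts the pulls of $a$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le16\eta^2\,\mathbb E_0n_a$. The Bretagnolle–Huber inequality [LS20, Theorem 14.2] states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any laws $P,P'$ and event $E$. With Jensen's inequality, it shows that the Bayes error is at least
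$$p=\tfrac14\exp\big(-16\eta^2n/(A-1)\big).$$

The optimal probability of solving all $m$ bandits is the product of the individual optimal probabilities. To see this, use backward induction on the episodes. At the end, the optimal value is the product of the largest posterior masses. At each earlier episode, the continuation value is a product of conditionally independent nonnegative factors, each controlled by one coordinate of the joint action. Both the expectation and the maximum therefore factorize.

Success with probability $1/2$ thus requires $(1-p)^m\ge1/2$, and so $p\le(\log2)/m$. For $m\ge|\Phi|$, this gives $n=\Omega(A\log m/\varepsilon^2)$. ∎
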